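# Zero eigenvalues as an obstruction to localization in arrays of antisymmetric random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real antisymmetric random matrices are placed on the sites of $\mathbb Z^d$, $d\ge1$, and coupled to their neighbours by random matrices of strength $\kappa$. Their sizes are i.i.d., bounded and at least $2d$. The independent entries have a symmetric bounded density with finite moments. We prove that disorder-averaged exponential dynamical localization of the whole spectrum occurs for some $\kappa>0$ if and only if all sizes are even. If both parities occur, then for every $\kappa>0$ a low-energy wave packet carries an average weight at least $cR^{-2d-2}$ beyond distance $R$. If all sizes are odd, a power-law lower bound holds on tori of even length and odd cross-section, and stretched-exponential localization is excluded on $\mathbb Z^d$.

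---

An antisymmetric matrix of odd size has an eigenvalue that no disorder can move from zero. Ivanov [1] showed how this level survives in the large-$N$ limit: the supersymmetric saddle-point manifold has two components, and the parity of $N$ sets their relative sign. This separates class $B$ (odd $N$) from class $D$ (even $N$). In their average, called class $BD$ [2], one component drops out.

These ensembles describe a single superconducting grain or vortex core. Whether the zero levels can prevent localization in an extended system is a separate question. Bocquet, Serban and Zirnbauer [2] allowed for insulating phases in class $BD$. Chalker *et al.* [3] found no such phase in simulations of a network model, and suggested that localization requires domain walls between the two components (see also [4]).

In this paper I treat the question for Wegner's orbital model [5] built from the matrices of classes $B$ and $D$. With Gaussian orthogonal or unitary blocks, that model is localized at weak coupling for every block size [6]. With antisymmetric blocks, the outcome is decided by parity in every dimension (Table 1). Any positive density of odd blocks destroys exponential dynamical localization, however weak the coupling.

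**Table 1.** Arrays with block sizes at least $2d$.

| Class | Block sizes | Coupling | Average weight that travels beyond distance $R$ |
|---|---|---|---|
| $BD$ | both parities | any $\kappa>0$ | at least $cR^{-2d-2}$ on $\mathbb Z^d$ |
| $B$ | all odd | any $\kappa>0$ | at least $cR^{-4d-2}$ on the tori $\Lambda_L$ below, $L\asymp R^2$; no stretched-exponential decay on $\mathbb Z^d$ |
| $D$ | all even | small $\kappa$ | at most $Ce^{-cR}$ |

The proofs follow the Cayley transform of the Hamiltonian from high to low energies. Parity forces the effect of a change at one site to travel far along this path. A Pfaffian estimate limits the number of energy scales at which it can take short steps, so some step must be long.

Section 1 states the results and reviews earlier work. Sections 2 and 3 contain the estimates common to all cases. Sections 4–6 treat the three classes in turn, and Section 7 compares them and lists what remains open.

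## 1. Spreading of wave packets in arrays with zero levels

The lattice is either $\mathbb Z^d$ or the torus $\Lambda_L=\mathbb Z_{L+1}\times\mathbb Z_L^{d-1}$ with $L$ odd. The site $x$ carries $n_x$ orbitals, where the $n_x$ are i.i.d. with values in $\{2d,\dots,n_*\}$. For orbitals $i,j$, we write $|i-j|$ for the graph distance between their sites and $|i|$ for the distance to the origin. The Hamiltonian is $H=\mathrm iA$, with

$$
A_{ij}=\begin{cases}\xi_{ij},&|i-j|=0,\ i\ne j,\\ \kappa\,\xi_{ij},&|i-j|=1,\\ 0&\text{otherwise.}\end{cases}\tag{1}
$$

Apart from the relation $\xi_{ij}=-\xi_{ji}$, the real variables $\xi_{ij}$ are independent of each other and of the sizes. Their common law is symmetric and has a bounded density and finite moments of all orders. In the Gaussian case, the diagonal blocks are the $B$–$D$ matrices of [1]. These assumptions hold throughout.

Let $f$ be either the constant $1$ or a smooth compactly supported function equal to $1$ near zero. The average weight found beyond distance $R$ at time $t$ is

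$$
W_f(R,t)=\mathbb E\sum_{|i|=0}\ \sum_{|j|>R}\big|\big(e^{-\mathrm itH}f(H)\big)_{ji}\big|^2 .\tag{2}
$$

Positive constants $c,C$ may depend on $d$, $\kappa$, $f$ and the two laws, but not on $R$ or $L$.

**Theorem 1 (class $BD$).** *Suppose that $0<\mathbb P(n_0\text{ is odd})<1$. On $\mathbb Z^d$, for every $\kappa>0$ and all large $R$,*

$$
\sup_{0\le t\le \exp(CR^2)}W_f(R,t)\ \ge\ cR^{-2d-2}.\tag{3}
$$

**Theorem 2 (class $B$).** *Suppose that all sizes are odd, and let $\kappa>0$.*

*(a) On $\Lambda_L$, for all large odd $L$,*

$$
\sup_{0\le t\le \exp(CL)}W_f(c\sqrt L,t)\ \ge\ cL^{-2d-1}.\tag{4}
$$

*(b) On $\mathbb Z^d$, there is no $\gamma>0$ for which $\sup_tW_1(R,t)=O(e^{-R^\gamma})$.*

**Theorem 3 (class $D$, and energies away from zero).** *There are $\kappa_0,C_0>0$, depending only on $d$ and the two laws, such that for $0<\kappa\le\kappa_0$, on $\mathbb Z^d$ and on all $\Lambda_L$,*

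$$
\mathbb E\sup_\varphi\|\varphi(H)_{xy}\|\le Ce^{-c|x-y|}.\tag{5}
$$

*Here $\varphi(H)_{xy}$ is the block between the sites $x$ and $y$. If all sizes are even, the supremum is over all continuous $\varphi$ with $|\varphi|\le1$. Otherwise it is over those which also vanish on $[-C_0\kappa,C_0\kappa]$.*

Thus $\sup_tW_1(R,t)$ decays exponentially on $\mathbb Z^d$ for some $\kappa>0$ exactly when all sizes are even.

Let $M_p(t)$ be the transport moment obtained from (2) by summing over all $j$ with the weight $|j|^p$. Since $M_p\ge R^pW_f$, Theorem 1 gives, for large $T$,

$$
\sup_{t\le T}M_p(t)\ge c(\log T)^{p/2-d-1}.\tag{6}
$$

In class $BD$, the moments of order $p>2d+2$ are therefore unbounded in every energy window around zero. In class $B$, those of order $p>4d+2$ admit no bound uniform in time and in the size of the torus.

Delocalization in two-dimensional lattices of single Majorana modes was observed numerically in [7]. A physical argument that average translation symmetry can protect against localization was given in [8]. Anomaly arguments and simulations predict power-law correlations in random Majorana lattices [9], and related constraints are derived for disordered rings in [10]. Logarithmic transport in one-dimensional chiral systems is studied in [11]. The closest rigorous precedent in higher dimension is the proof of dynamical delocalization for random Landau Hamiltonians [12], which uses a jump of the Hall conductance in $d=2$. Delocalization results for the Anderson model in $d\ge3$ [13] concern weak disorder, whereas Theorems 1 and 2 include arbitrarily strong disorder.

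Three ideas are borrowed. The deletion of orbitals in Section 4 is modelled on the insertion and deletion of points in Poisson matching [14]. The index of Section 5 is a version of Kitaev's invariant [15], and its alternation under translations is the mechanism proposed in [8]. Theorem 3 is an application of known methods [16–18].

## 2. Remarks about notation, resolvents and polynomials

For a set $X$ of sites, $\chi_X$ is the projector onto its orbitals, and $\chi_r$ refers to the ball $|x|\le r$. The letter $R$ denotes a positive integer, and $O(R^{-\infty})$ means $O(R^{-q})$ for every $q$.

On $\mathbb Z^d$, the coupling between the spheres of radii $r$ and $r+1$ has norm $O(r)$ almost surely. By Carleman's criterion, $H$ is essentially self-adjoint on finitely supported vectors. It is therefore the strong resolvent limit of its restrictions to boxes.

We measure energy on a logarithmic scale, $\eta=e^{-\lambda}$, and set

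$$
K_\lambda=\eta(\eta-A)^{-1}=\eta\int_0^\infty e^{-\eta t}e^{-\mathrm itH}dt,\qquad O_\lambda=1-2K_\lambda .\tag{7}
$$

The Cayley transform $O_\lambda$ is real orthogonal. The symmetric and antisymmetric parts of $K$ are $S=\eta^2(\eta^2-A^2)^{-1}$ and $Q=\eta A(\eta^2-A^2)^{-1}$. The spectral theorem gives

$$
KK^T=S,\qquad 0\le S\le1,\qquad \|\partial_\lambda K\|\le\tfrac12,\qquad \partial_\lambda S=-2Q^TQ.\tag{8}
$$

Two averages will be used:

$$
N(\lambda)=\mathbb E\sum_{|i|=0}(S_\lambda)_{ii},\qquad w(R,\lambda)=\mathbb E\sum_{|i|=0}\sum_{|j|>R}(K_\lambda)_{ji}^2 .\tag{9}
$$

The first is a smoothed number of levels per site with energy below $\eta$ in modulus. The second is unchanged if $K$ is replaced by $K^T$, because $A$ and $-A$ have the same law. We put $\bar w(R,\lambda)=\sup_{\lambda'\le\lambda}w(R,\lambda')$.

**Lemma 1.** *We have $w(R,\lambda)\le\sup_tW_1(R,t)$. For $\lambda\ge R$, uniformly in $\lambda$ and the volume,*

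$$
\bar w(R,\lambda)\le2\sup_{0\le t\le e^{2\lambda}}W_f(R,t)+O(R^{-\infty}).
$$

*Proof.* The first claim is Jensen's inequality in (7). The same argument bounds the contribution of $K_{\lambda'}f(H)$ for $\lambda'\le\lambda$, since times beyond $e^{2\lambda}$ have weight at most $\exp(-e^\lambda)$.

It remains to treat $h(H)$, where $h(E)=\eta(1-f(E))/(\eta+\mathrm iE)$. Write $h(H)=\int\hat h(t)e^{tA}dt$. Uniformly in $\eta>0$, the function $\hat h$ and each derivative of $h$ of positive order have bounded $L^1$ norms. Hence times $|t|>\sqrt R$ contribute $O(R^{-\infty})$.

Outside an event of probability $O(R^{-\infty})$, all entries within distance $R+1$ of the origin are at most $R^{1/4}$ in modulus. The Taylor series of the evolution restricted to the ball of radius $R$ first reaches the boundary at order $R$. By Duhamel's formula, for $|t|\le\sqrt R$,

$$
\|(1-\chi_R)e^{tA}\chi_0\|\le CR\sum_{m\ge R}\frac{(CR^{3/4})^m}{m!}=O(R^{-\infty}).\qquad\square
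$$

Fix a sufficiently small absolute constant $\varepsilon<1/8$. Let $\Omega$ be a finite set of sites and $I$ a bounded interval. We call $A$ *$R$-local on $(\Omega,I)$* if

$$
\|\chi_YK_\lambda\chi_X\|\le\varepsilon,\qquad\|\chi_YK^T_\lambda\chi_X\|\le\varepsilon
$$

whenever $\lambda\in I$, $X\subset\Omega$ and $\operatorname{dist}(X,Y)>R$. Apply Markov's inequality to the sum of the squared entries concerned, on a grid of mesh $\varepsilon$ in $I$, and interpolate by (8). This gives

$$
\mathbb P\big(A\text{ is not $R$-local on }(\Omega,I)\big)\le C|\Omega|(1+|I|)\sup_{\lambda\in I}w(R,\lambda).\tag{10}
$$

We shall compare two arrays $A,A'$ that *differ at one site*, meaning that they coincide once that site is removed. Its size may be different in the two arrays. On absent orbitals we set $K=0$, and hence $O=1$. If $A'$ is obtained by deleting the orbitals in the range of a projector $\pi$, the Schur complement formula gives

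$$
K-K'=K\pi(\pi K\pi)^{-1}\pi K.\tag{11}
$$

It follows that $Z_\lambda=K_\lambda-K'_\lambda$ has rank at most $2n_*$ for any two arrays differing at one site. We say that a set $X$ of sites is *visited during $I$* if $\|\chi_XZ_\lambda\|>2\varepsilon$ for some $\lambda\in I$.

**Lemma 2.** *In any family of disjoint sets, at most $C(1+|I|)$ are visited during $I$. The constant is deterministic.*

*Proof.* Since $\|\partial_\lambda Z\|\le1$, a visited set has $\|\chi_XZ_\lambda\|>\varepsilon$ at some point of a grid of mesh $\varepsilon$. The squared Hilbert–Schmidt norm of $Z_\lambda$ is at most $8n_*$. Each grid point therefore accounts for at most $8n_*/\varepsilon^2$ disjoint sets. $\square$

**Lemma 3.** *Let $F\ne0$ be a polynomial in $m$ independent variables $\xi$, of degree at most $q$ in each, with values in a Hilbert space. Let $\|F\|_*$ be the largest norm of a coefficient. For $0<s\le1/(3q)$,*

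$$
\mathbb E\|F\|^{\pm s}\le C^m\|F\|_*^{\pm s},
$$

*where $C$ depends only on $q$ and the law of $\xi$.*

*Proof.* For the positive power, use $\|F\|\le\|F\|_*\prod_l(1+|\xi_l|)^q$.

For the negative power, project onto the direction of the largest coefficient, so that $F$ becomes scalar. In one variable, $F=b\prod_l(\xi-z_l)$ and $\|F\|_*\le|b|\prod_l(1+|z_l|)$. By Cauchy–Schwarz and the bound on the density,

$$
\frac{1+|z|}{|\xi-z|}\le1+\frac{1+|\xi|}{|\xi-z|}
$$

has a moment of order $1/3$ bounded uniformly in $z\in\mathbb C$. Hölder's inequality settles the case $m=1$. For larger $m$, integrate one variable at a time, each time keeping the coefficient of the power of that variable which occurs in the monomial with the largest coefficient. $\square$

## 3. Classes $B$ and $D$: pairs of low levels

A single level may lie arbitrarily close to zero, so the usual Wegner estimate is not available. Its replacement says that two very low modes are unlikely to be near each other. For $i\ne j$, consider the minor

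$$
\Delta_{ij}=K_{ii}K_{jj}-K_{ij}K_{ji}=(S_{ii}S_{jj}-S_{ij}^2)+Q_{ij}^2 .\tag{12}
$$

Both terms on the right are nonnegative, and $\Delta_{ij}\le1$.

**Lemma 4.** *For $\lambda\ge0$, conditionally on the sizes, $\mathbb E\Delta_{ij}\le C^{1+|i-j|}e^{-\lambda/6}$.*

*Proof.* It suffices to work on a torus or in a large box. A superscript $(X)$ denotes deletion of the orbitals in $X$. Expanding in principal minors gives

$$
\det(\eta-A)=\sum_X\eta^{|X|}\big(\operatorname{Pf}A^{(X)}\big)^2=\|F\|^2,\qquad F=\big(\eta^{|X|/2}\operatorname{Pf}A^{(X)}\big)_X ,
$$

where Pfaffians of odd order vanish. Define $F'$ in the same way for $A^{(\{i,j\})}$. Jacobi's identity for complementary minors gives $\Delta_{ij}=\eta^2\|F'\|^2/\|F\|^2$.

Join the sites of $i$ and $j$ by a shortest path. Call the orbitals on this path *inner*, and those on other sites adjacent to it *outer*. Regard the random entries between all these orbitals as variables, and fix the rest. There are $m\le C(1+|i-j|)$ variables, and $F,F'$ have degree at most one in each. We claim that

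$$
\|F'\|_*\le C^m\|F\|_* .\tag{13}
$$

Let $A_0$ be $A$ with these variables set to zero. The monomials of $F$ correspond to matchings $\mu$ on the inner and outer orbitals, in which matched orbitals lie at distance at most one. Up to a power of $\kappa$, the coefficient of $\mu$ has squared norm $\det(\eta-A_0^{(V)})$, where $V$ is the set covered by $\mu$. Inner orbitals are decoupled in $A_0$. Hence this determinant equals

$$
\eta^{u(\mu)}\,\delta(V_{\rm out}),
$$

where $u(\mu)$ is the number of uncovered inner orbitals and $\delta$ depends only on the set $V_{\rm out}$ of covered outer orbitals. For $F'$ the matching avoids $i$ and $j$, and the corresponding expression is $\eta^{u(\mu)-2}\delta(V_{\rm out})$.

Given such a $\mu$, construct a matching $\mu'$ with the same $V_{\rm out}$ in two steps.

1. On each outer site, pair the orbitals of $V_{\rm out}$ with each other. If one is left over, match it to an orbital on an adjacent site of the path.
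2. Move along the path, pairing the free orbitals of each site with each other. If one is left over and the site is not the last, match it to a free orbital of the next site.

A site receives at most one request from each of its $2d$ neighbours, so the construction is possible when $n_x\ge2d$. It leaves $u(\mu')\le1$. Both matchings cover an even number of orbitals, so $u(\mu')\equiv u(\mu)\pmod2$. Since $u(\mu)\ge2$, we get $u(\mu')\le u(\mu)-2$. As $\eta\le1$, this proves (13).

Finally,

$$
\Delta_{ij}\le\Delta_{ij}^{1/12}=\eta^{1/6}\|F'\|^{1/6}\|F\|^{-1/6}.
$$

The lemma follows from Cauchy–Schwarz, Lemma 3 with $s=1/3$, and (13). $\square$

Consequently there is a constant $a\ge1$, fixed from now on, such that

$$
\mathbb E\sum_{\substack{|i|,|j|\le r\\ i\ne j}}\Delta_{ij}\le Ce^{-\lambda/12}\qquad\text{for }r\ge1,\ \lambda\ge ar.\tag{14}
$$

**Lemma 5.** *(i) For $\lambda\ge aR$,*

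$$
N(aR)\le N(\lambda)+2\lambda\,\bar w(R,\lambda)+Ce^{-aR/12}.
$$

*(ii) On $\mathbb Z^d$, $N(\lambda)\le C\lambda^{-d}$ for $\lambda\ge a$.*

*(iii) On $\Lambda_L$ with all sizes odd, $N(adL)\le Ce^{-cL}$.*

*Proof.* By (8), $-N'(\lambda)=2\,\mathbb E\sum_{|i|=0}\sum_jQ_{ji}^2$. For $\lambda\ge aR$, the terms with $|j|\le R$ are bounded by (12) and (14). The other terms contribute at most $2w(R,\lambda)$. Integration gives (i).

Let $S_r=\chi_rS\chi_r$ with $r=\lambda/a$, and let $Y=\operatorname{tr}S_r$. By (12) and (14),

$$
\mathbb E\big(Y^2-\operatorname{tr}S_r^2\big)\le Ce^{-\lambda/12}.\tag{15}
$$

Since $\operatorname{tr}S_r^2\le Y$, we obtain $\mathbb EY\le C$. On $\mathbb Z^d$ the ball has at least $c\lambda^d$ sites, which proves (ii).

In (iii) the ball is the whole torus, and the total number of orbitals is even. Every eigenvalue of $S$ then has even multiplicity, so $\operatorname{tr}S^2\le Y^2/2$. Now (15) gives $\mathbb EY^2\le Ce^{-\lambda/12}$. $\square$

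## 4. Class $BD$ (blocks of both parities)

Here we prove Theorem 1. Choose sizes $n>n'$ of positive probability with $n-n'$ odd. Sample $A$ conditionally on $n_0=n$, and obtain $A'$ by deleting the last $n-n'$ orbitals at the origin. Let $\pi$ be the projector onto these orbitals. Then $A'$ has the law of the array conditioned on $n_0=n'$. In particular, the laws of $A$ and $A'$ are both bounded by a constant times the original law.

Consider the path of orthogonal operators

$$
U_\lambda=O_\lambda O_\lambda'^{\,T}=1-2Z_\lambda O_\lambda'^{\,T}=1+2O_\lambda Z_\lambda^T .\tag{16}
$$

As $\lambda\to-\infty$, both $K_\lambda$ and $K_\lambda^T$ tend strongly to $1$. By (11), $Z_\lambda\to\pi$ in norm. Since $\pi O'^{\,T}=\pi$, it follows that $U_\lambda\to1-2\pi$ in norm. We can thus fix $\lambda_0\le0$, independent of $R$, such that

$$
\|U_{\lambda_0}-(1-2\pi)\|<1\tag{17}
$$

with probability at least $1/2$.

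Let $I=[\lambda_0,aR]$, and let $\Omega$ be the ball of radius $\ell=bR^2$, with $b$ a large constant. Call an array *good* if it is $R$-local on $(\Omega,I)$ and $\operatorname{tr}\chi_\ell S_{aR}\le1/100$. We show that, when (17) holds, $A$ and $A'$ cannot both be good.

Suppose they are, and take any radius $r\in\{2R,4R,\dots\}$ with $r\le\ell$. We follow the determinant of $\chi_rU_\lambda\chi_r$ on the range of $\chi_r$.

- At $\lambda=\lambda_0$ it is negative. Indeed, by (17) the matrix is at distance less than $1$ from an orthogonal matrix of determinant $(-1)^{n-n'}=-1$.
- At $\lambda=aR$ it is positive. Indeed, (8) gives $\|\chi_rK\|,\|\chi_rK'\|\le1/10$, so the matrix is within $2/5$ of the identity.

The determinant therefore vanishes at some $\lambda\in I$. There $U_\lambda$ maps a unit vector supported in the ball to one supported outside it, so $\|(1-\chi_r)U_\lambda\chi_r\|=1$.

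On the other hand, locality gives

$$
\|(1-\chi_r)U\chi_{r-2R}\|\le\|(1-\chi_r)O\chi_{r-R}\|+\|(1-\chi_{r-R})O'^{\,T}\chi_{r-2R}\|\le4\varepsilon .
$$

For the shell $X=\{r-2R<|x|\le r\}$, it follows from (16) that

$$
1-4\varepsilon\le\|(U_\lambda-1)\chi_X\|=2\|\chi_XZ_\lambda\| .
$$

Thus every one of these $\lfloor bR/2\rfloor$ disjoint shells is visited during $I$. Lemma 2 allows only $CR$ of them, with $C$ independent of $b$. This is a contradiction once $b$ is large.

Hence, under the original law, the array fails to be good with probability at least $c$. By (10) and Markov's inequality,

$$
N(aR)+R\,\bar w(R,aR)\ge c_1R^{-2d}.\tag{18}
$$

Take $\lambda=b'R^2$, with $b'$ so large that Lemma 5(ii) gives $N(\lambda)\le c_1R^{-2d}/2$. Inserting Lemma 5(i) into (18), we find for large $R$

$$
\bar w(R,b'R^2)\ge cR^{-2d-2}.
$$

Lemma 1 converts this into (3). $\square$

## 5. Class $B$ (odd blocks)

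When all sizes are odd, a local change cannot alter the parity of the number of orbitals. The obstruction now comes from translations. On $\Lambda_L$, each slice $\{x_1=k\}$ has an odd number of orbitals, and the whole torus has an even number.

Let $L$ be large and $\log L\le R\le c_0\sqrt L$, with $c_0$ a small constant. Put $I=[-\log L,aR]$. In this section an array is *good* if it is $R$-local on $(\Lambda_L,I)$ and

$$
\|A\|\le\varepsilon L,\qquad \operatorname{tr}S_{aR}\le\varepsilon^2 .
$$

For a good array, $\|1-K_\lambda\|\le\varepsilon$ to the left of $I$, and $\|K_\lambda\|\le\varepsilon$ to its right. The locality bounds thus hold for all $\lambda$. Also $A$ is invertible, so $O_\lambda$ is a path in the special orthogonal group from $O_{-\infty}=-1$ to $O_{+\infty}=1$. By (10), the probability $\beta$ of not being good satisfies

$$
\beta\le CL^d\big[N(aR)+R\,\bar w(R,aR)\big]+O(L^{-\infty}).\tag{19}
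$$

Below, $\approx$ means equality in norm up to an absolute constant times $\varepsilon$, uniformly in $\lambda$.

**The index.** Let $\theta_k$ be multiplication by $-1$ on the slices $k+1,\dots,k+(L+1)/2$ and by $+1$ elsewhere. It changes sign at two cuts, one next to the slice $k$ and one on the opposite side of the torus. Let $P_k$ be the projector onto the window of slices $k-2R,\dots,k+2R$. For a good array, define

$$
\Theta_k=\theta_kO_\lambda\theta_kO_\lambda^T,\qquad V_k=P_k\Theta_kP_k+1-P_k .\tag{20}
$$

Let $X$ be any set of sites each of which is farther than $R$ from all sites where $\theta_k$ has the opposite sign. Locality gives $\theta_kO^T\chi_X\approx O^T\theta_k\chi_X$. As $\Theta_k$ is orthogonal, this implies

$$
\Theta_k\chi_X\approx\chi_X\approx\chi_X\Theta_k .\tag{21}
$$

By locality, the block of $\Theta_k$ between the window and the $R$-neighbourhood of the opposite cut is also $\approx0$. Therefore $P_k\Theta_k\approx\Theta_kP_k$, and so $V_k^TV_k\approx1$.

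At $\lambda=\pm\infty$ we have $V_k=1$. Thus $V_k$ is a loop of real invertible matrices based at the identity. In dimension at least three the fundamental group is $\mathbb Z_2$, and we denote the class of this loop by $\nu_k\in\{1,-1\}$. The class is unchanged by conjugation with a fixed matrix and by adding an identity block. A based loop that is $\approx V_k$ has the same class, by linear interpolation.

**Lemma 6.** *For a good array, $\nu_{k+1}=-\nu_k$.*

*Proof.* Write $\theta_{k+1}=\sigma\sigma'\theta_k$, where $\sigma$ reverses the sign on the slice $k+1$ and $\sigma'$ on the opposite slice. With $J=\sigma O\sigma O^T$,

$$
\Theta_{k+1}=\sigma'\,(\sigma\Theta_k\sigma)\,J\,(O\sigma'O^T).
$$

Locality gives $O\sigma'O^TP_k\approx P_k$ and $J(1-P_k)\approx1-P_k\approx(1-P_k)J$. By (21), we may use the window $P_k$ in place of $P_{k+1}$ in $V_{k+1}$. Hence

$$
V_{k+1}\approx(\sigma V_k\sigma)\,J .
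$$

The class of a pointwise product of loops is the product of their classes, so it remains to show that $J$ is not contractible.

Let $m$ be the total number of orbitals, and let $e_1,\dots,e_m$ generate the Clifford algebra. The path $O_\lambda$ lifts to a path in $\mathrm{Spin}(m)$ from $\pm e_1\cdots e_m$ to $1$. The automorphism induced by $\sigma$ multiplies $e_1\cdots e_m$ by $\det\sigma$. This equals $-1$, because a slice has an odd number of orbitals. The loop $J=(\sigma O\sigma)O^{-1}$ therefore lifts to a path from $-1$ to $1$. $\square$

**Lemma 7.** *Two good arrays that differ at one site have the same $\nu_0$.*

*Proof.* The torus contains at least $\lfloor L/(4R+1)\rfloor$ disjoint windows. By Lemma 2, at most $CR$ are visited during $I$. If $c_0$ is small, some window $P_k$ is not visited and does not contain the modified site.

For this window, $\|P_kZ_\lambda\|\le2\varepsilon$ on $I$. The same bound holds outside $I$, because both arrays are good. So $P_kO\approx P_kO'$ for all $\lambda$, and (20) gives $V_k\approx V_k'$. The two arrays have the same $\nu_k$, and by Lemma 6 the same $\nu_0$. $\square$

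**The basic inequality.** Translation by one slice preserves the law and the set of good arrays. By Lemma 6 it reverses $\nu_0$. Hence two independent arrays are both good and have opposite indices with probability $(1-\beta)^2/2$.

Attach to each site its size, together with the variables $\xi$ of its diagonal block and of its $d$ forward bonds. Sample these variables for all $n_*$ possible orbitals. Pass from the first array to the second by replacing these data one site at a time. Each intermediate array has the original law. If the two ends have opposite indices, Lemma 7 shows that some intermediate array is not good. Therefore

$$
(1-\beta)^2/2\le|\Lambda_L|\,\beta ,
$$

so $\beta\ge cL^{-d}$. Together with (19), this gives on $\Lambda_L$$$
N(aR)+R\,\bar w(R,aR)\ge cL^{-2d}\qquad(\log L\le R\le c_0\sqrt L).\tag{22}
$$

**Proof of Theorem 2(a).** Take $R=\lfloor c_0\sqrt L\rfloor$. Insert Lemma 5(i) and (iii), with $\lambda=adL$, into (22). The result is $\bar w(R,adL)\ge cL^{-2d-1}$, and Lemma 1 gives (4). $\square$

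**Proof of Theorem 2(b).** Suppose that the decay holds on $\mathbb Z^d$ for some $\gamma$, which we may take to be at most $1$. By Lemma 1, $w(r,\lambda)\le Ce^{-r^\gamma}$ for all $r$ and $\lambda$. Set $R=\lfloor L^{\gamma/3}\rfloor$ and apply Lemma 5(i) and (ii) with $\lambda=\exp(R^\gamma/2)$. This shows that the left side of (22), computed on $\mathbb Z^d$, is $O(L^{-\infty})$.

Couple $A$ with an array $A_L$ on $\Lambda_L$ so that they agree within distance $L/3$ of the origin. Let $r=\lfloor L/4\rfloor$, let $\delta_i$ be a basis vector at the origin, and put $\phi=K_\lambda\delta_i$. Then

$$
(\eta-A_L)\chi_r\phi=\eta\delta_i+[\chi_r,A]\phi .
$$

The commutator involves $\phi$ only at distances $r$ and $r+1$. Hence, for $\lambda\le aR$, Cauchy–Schwarz gives

$$
\mathbb E\sum_{|i|=0}\big\|\eta(\eta-A_L)^{-1}\delta_i-\chi_rK_\lambda\delta_i\big\|\le CL^de^{aR}\,w(r-1,\lambda)^{1/2}=O(L^{-\infty}).
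$$

Both vectors in this difference have norm at most one. The left side of (22) is therefore $O(L^{-\infty})$ on the torus as well, which contradicts (22). $\square$

## 6. Class $D$ (even blocks)

We prove Theorem 3 by the fractional-moment method [16], in the form used for non-monotone potentials in [17]. Condition on the sizes. For a finite set $\Gamma$ of sites, let $G=(H_\Gamma-z)^{-1}$ with $\operatorname{Im}z>0$. Fix $s=1/24$. The constants in (23)–(25) do not depend on $\kappa$.

For a block of size $n$, the polynomial $\det(H_{yy}-z)$ has constant term $(-z)^n$. If $n$ is even, its coefficient of $\xi_{12}^2\xi_{34}^2\cdots\xi_{n-1,n}^2$ has modulus $1$. If $n$ is odd, the analogous coefficient with one orbital omitted has modulus $|z|$. The cofactors have coefficients at most $C(1+|z|)^{n-1}$. By Lemma 3 and Cauchy–Schwarz,

$$
\mathbb E\|(H_{yy}-z)^{-1}\|^{2s}\le C\zeta^{2s},\tag{23}
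$$

where $\zeta=1$ if all sizes are even, and $\zeta=\max(1,|z|^{-1})$ otherwise.

Let $\mathbb E_y$ denote the average over the boundedly many variables in the rows of the site $y$. Each block of $G$ is a ratio $F/F_0$ of polynomials of degree at most two in each of these variables. If $F\ne0$, Lemma 3 bounds its moments of orders $2s$ and $-s$ by constants times the corresponding powers of $\|F\|_*/\|F_0\|_*$. Since $\mathbb E_yY\cdot\mathbb E_yY^{-1}\ge1$ for positive $Y$, we obtain

$$
\big(\mathbb E_y\|G_{y'x}\|^{2s}\big)^{1/2}\le C\,\mathbb E_y\|G_{y'x}\|^s .\tag{24}
$$

Now use the identity

$$
G_{yx}=(H_{yy}-z)^{-1}\Big(\delta_{yx}-\sum_{|y'-y|=1}H_{yy'}G_{y'x}\Big).
$$

With (23), (24) and Cauchy–Schwarz, it shows that $g(y)=\mathbb E\|G_{yx}\|^s$ satisfies

$$
g(y)\le C\zeta^s\delta_{yx}+C(\kappa\zeta)^s\max_{|y'-y|=1}g(y').\tag{25}
$$

Let $\mathcal E=\mathbb R$ if all sizes are even, and $\mathcal E=\{|E|\ge C_0\kappa\}$ otherwise. For small $\kappa_0$ and large $C_0$, the coefficient of the maximum in (25) is at most $1/2$ whenever $\operatorname{Re}z\in\mathcal E$. Iteration gives $g(y)\le C2^{-|x-y|}$. For fixed $E\in\mathcal E$, the polynomial $\det(H_\Gamma-E)$ is not identically zero, so Fatou's lemma extends the bound to $z=E$.

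We pass from fixed energy to dynamics by a two-box argument (compare [18]). Work on a torus or in a large box, with $|x-y|$ large, and let $r=\lfloor|x-y|/3\rfloor$. For the ball $\Gamma$ of radius $r$ around $x$, let $\Phi_x(E)$ be the Hilbert–Schmidt norm of

$$
\chi_{\{x\}}(H_\Gamma-E)^{-1}\chi_\Gamma H(1-\chi_\Gamma).
$$

Let $\mathcal E_x$ be the set of $E\in\mathcal E$ that are eigenvalues of $H_\Gamma$ or satisfy $\Phi_x(E)\ge e^{-r}$. For each fixed $E\in\mathcal E$,

$$
\mathbb P(E\in\mathcal E_x)\le Cr^de^{sr}2^{-r}\le Ce^{-cr}.
$$

The function $\Phi_x^2$ is rational, has degree at most $Cr^d$, and vanishes at infinity. So $\mathcal E_x$ is a union of at most $Cr^d$ compact intervals or points. If $\mathcal E_x$ meets $\mathcal E_y$, an endpoint of one set lies in the other. The two sets are independent, so this has probability at most $Ce^{-cr}$.

If they are disjoint, every eigenvector $\psi$ with eigenvalue in $\mathcal E$ satisfies $\|\psi_x\|\le e^{-r}\|\chi_{\partial\Gamma}\psi\|$, or the same inequality at $y$. Here $\partial\Gamma$ is the outer boundary of $\Gamma$. Summing over an orthonormal set of these eigenvectors and using Cauchy–Schwarz, we get

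$$
\sum_\psi\|\psi_x\|\,\|\psi_y\|\le Cr^de^{-r}.
$$

The sum never exceeds $n_*$, so (5) follows in finite volume. Strong resolvent convergence and Fatou's lemma give it on $\mathbb Z^d$. $\square$

## 7. Zero levels and the obstruction to localization

The two delocalization proofs use two homotopy groups of the orthogonal group. In class $BD$, a local change of parity is recorded by a determinant, that is, by $\pi_0=\mathbb Z_2$. In class $B$, a translation reverses an element of $\pi_1=\mathbb Z_2$. These signs play the role for an array that the factor $(-1)^N$ of [1] plays for one matrix.

In both cases the sign becomes a quantitative bound in the same way. A local change has bounded rank, so it can act on only boundedly many regions at each energy scale (Lemma 2). If wave packets stay within distance $R$, then only about $R$ energy scales are populated (Lemmas 4 and 5). The change can then cross only about $R$ layers of thickness $R$, while parity requires it to cross every layer. No smallness of the disorder enters.

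The results have definite limits. They concern disorder averages, and they do not establish diffusion or continuous spectrum. For odd blocks the power law is proved only on tori. On $\mathbb Z^d$ I obtain only Theorem 2(b), because the comparison with the torus costs a factor $1/\eta$. The exponents in (3) and (4) are not expected to be optimal, although logarithmic time scales are expected in $d=1$, as in [11]. The condition $n_x\ge2d$ is used only for the matching in Lemma 4. The other four ensembles with zero levels in [1], $D$III and the three chiral classes, are not treated here.
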